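\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\cost}{cost}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\field}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\title{Sharp Rank Trade-offs in the Completion of Overlapping Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $n$ overlapping blocks of a partial matrix has a low-rank completion of its own. We study the ranks that one common completion can guarantee when the missing entries are arbitrary. For the Hankel blocks of a triangular array over an infinite field, the optimal guarantees are exactly the cost vectors of binary search trees. For arbitrary blocks over any field, each completable to rank at most $r$, some completion has block ranks summing to at most $(2^{n+1}-n-2)r$, and this constant is best possible for every $n$.
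\end{abstract}

\noindent\textbf{Keywords:} Minimal Rank Completion, Low-rank Structure, Binary Search Trees

\noindent\textbf{AMS Subject Classifications:} 15A83, 15A03, 05D10

\section{Introduction}

Let $A=(A_{ij})_{1\le j\le i\le n}$ be a block triangular array in which any of the scalar entries may be missing. Suppose that each \emph{Hankel block}
\begin{equation}\label{eq:hankel}
H_k(A)=\begin{bmatrix}A_{k1}&\cdots&A_{kk}\\ \vdots&&\vdots\\ A_{n1}&\cdots&A_{nk}\end{bmatrix},\qquad k=1,\ldots,n,
\end{equation}
taken alone, has a completion of rank at most $r_k$. We write this as $\mr H_k(A)\le r_k$. The $n$ completions may disagree where the blocks overlap. Which ranks can a single completion of $A$ achieve?

Epperly, Govindarajan and Chandrasekaran \cite{EGC} proved that nothing is lost when the missing entries form the corner block $A_{n1}$. They asked how far simultaneous minimization extends. We find the exact worst-case loss when the assumption on the missing entries is removed.

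A \emph{binary search tree} $\tau$ on $[1,n]$ is obtained by choosing a root $k$ and continuing recursively on $[1,k-1]$ and $[k+1,n]$. Let $I_k$ be the interval of which $k$ is the root, and put
\[
\cost_\tau(m)=\sum_{k\,:\,m\in I_k}r_k .
\]
This is the sum of the $r_k$ along the path from the root to $m$.

\begin{theorem}\label{thm:hankel}
Let $r_1,\ldots,r_n$ be positive integers and let $\field$ be a field.
\begin{enumerate}[label=(\alph*)]
\item If $\mr H_k(A)\le r_k$ for all $k$, then for every binary search tree $\tau$ there is a completion $M$ of $A$ with $\rank H_m(M)\le\cost_\tau(m)$ for all $m$.
\item Suppose that $\field$ is infinite, or finite and large enough in terms of $r_1,\ldots,r_n$. There is an array $A$ with $\mr H_k(A)=r_k$ for all $k$ such that every completion $M$ admits a binary search tree $\tau$ with $\rank H_m(M)\ge\cost_\tau(m)$ for all $m$.
\item If $\mr H_k(A)\le r$ for all $k$, then some completion has all Hankel ranks at most $(\lfloor\log_2n\rfloor+1)r$. For every field and every $n$, no smaller factor is valid for all $r$.
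\end{enumerate}
\end{theorem}

If the assumption on the arrangement of the blocks is removed as well, the loss becomes exponential. We again find the best constant.

\begin{theorem}\label{thm:general}
Let $\field$ be any field. Consider a partial matrix with $n$ distinguished submatrices, each of which has a completion of rank at most $r$.
\begin{enumerate}[label=(\alph*)]
\item There is a completion in which the ranks of the $n$ submatrices sum to at most $(2^{n+1}-n-2)r$. There is also one in which each rank is at most $(1+o(1))2^{n+1}r/n$, where $o(1)$ depends only on $n$.
\item For every $n$ and $r$ there is an example, with specified entries in $\{0,1\}$, in which every completion has rank sum at least $(2^{n+1}-n-2)r-O_n(r^{2/3})$.
\end{enumerate}
Thus the first factor in (a) is optimal for each $n$, and the second is asymptotically optimal.
\end{theorem}

\paragraph{Related work.}
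The closest result is the corner theorem of \cite{EGC}, which arose in \cite{CEG}. It builds on the solution of the triangular minimal rank completion problem by Kaashoek and Woerdeman \cite{KW,W89}. Other work relates the minimal or generic completion rank of a partial matrix to its subpatterns, notably for banded and chordal bipartite patterns \cite{CJRW,W93,BBS}. Those papers minimize one rank under conditions on the pattern. Here there are $n$ competing ranks and the pattern is unrestricted.

Our upper bounds use familiar ideas. The recursive division of a triangle into low-rank rectangles is standard for quasiseparable matrices \cite{PS}. The more general decompositions of Section~\ref{sec:blend} are variants of the algebraic tilings of G\'al \cite{Gal}, and bounding their size by subadditivity of rank is in the spirit of Razborov \cite{Raz}. Search trees with costs on the nodes appear in the theory of priced information \cite{CFGKRS}. The main work of this paper lies in the lower bounds, which extract such a decomposition or tree from an \emph{arbitrary} completion.

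\paragraph{Motivation and potential applications.}
The Hankel ranks are the state dimensions of a minimal sequentially semiseparable representation \cite{SSS}. When a matrix is only partly observed, one might test for this structure by completing each Hankel block separately. Over the real or complex numbers, Theorem~\ref{thm:hankel} identifies exactly which state dimensions the outcomes of these tests certify. Formats based on other graphs \cite{CEG,GCD} lead to other families of blocks. Theorem~\ref{thm:refined} below gives the best worst-case constant for each such family, for any positively weighted sum of ranks.

\paragraph{Outline.}
Section~\ref{sec:blend} proves the upper bounds. Section~\ref{sec:general} proves asymptotic lower bounds over every field, completing Theorems~\ref{thm:hankel}(c) and~\ref{thm:general}. Section~\ref{sec:exact} proves Theorem~\ref{thm:hankel}(b). Section~\ref{sec:discussion} discusses consequences and limitations.

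\paragraph{Notation.}
Intervals consist of integers, and $[n]=[1,n]$. We write $M(\set I,\set J)$ for a submatrix, with a colon standing for all rows or all columns. The all-ones matrix is $\one$. The entrywise product $X\circ Y$ satisfies $\rank(X\circ Y)\le\rank X\cdot\rank Y$.

A \emph{family of blocks} consists of finite sets $\set R,\set C$ and subsets $\set R_k\subseteq\set R$, $\set C_k\subseteq\set C$ for $k\in[n]$. If the block rows and block columns of $M$ are indexed by $\set R$ and $\set C$, we put $H_k(M)=(M_{ij})_{i\in\set R_k,\,j\in\set C_k}$. Set
\[
T(i,j)=\{k: i\in\set R_k,\ j\in\set C_k\},
\]
and call $(i,j)$ \emph{covered} if $T(i,j)\ne\emptyset$. Uncovered positions affect none of the ranks. The Hankel family \eqref{eq:hankel} has $\set R_k=[k,n]$, $\set C_k=[1,k]$ and $T(i,j)=[j,i]$.

\section{Blending Separate Completions}\label{sec:blend}

We begin with a simple way of reconciling the separate completions. A \emph{blend} is a tuple $\Lambda_1,\ldots,\Lambda_n\in\field^{\set R\times\set C}$ such that $\Lambda_k$ vanishes outside $\set R_k\times\set C_k$ and $\sum_k\Lambda_k(i,j)=1$ at every covered position.

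\begin{construction}[Blended completion]\label{con:blend}
Let $\Lambda$ be a blend, and suppose that $\mr H_k(A)\le r_k$ for all $k$.
\begin{enumerate}
\item Complete $H_k(A)$ to rank at most $r_k$, and pad it with zeros to a matrix $M^{(k)}$ of full size.
\item At each covered position, set $M_{ij}=\sum_k\Lambda_k(i,j)M^{(k)}_{ij}$.
\end{enumerate}
\end{construction}

\begin{proposition}\label{prop:blend}
Construction~\ref{con:blend} gives a completion of $A$ with
\[
\rank H_m(M)\le\sum_k r_k\rank H_m(\Lambda_k)\qquad\text{for all }m.
\]
\end{proposition}

\begin{proof}
If $\Lambda_k(i,j)\ne0$, then $M^{(k)}_{ij}$ agrees with the specified entries of $A_{ij}$. The coefficients sum to one, so $M_{ij}$ agrees with them too. The rank bound follows from the inequality for entrywise products, since repeating rows and columns of $\Lambda_k$ does not change its rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hankel}(a)]
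Let $\Lambda_k$ be the indicator of the rectangle $\{(i,j):i,j\in I_k,\ j\le k\le i\}$. These rectangles partition the triangle: $(i,j)$ belongs to the rectangle of the highest node of $\tau$ in $[j,i]$. The matrix $H_m(\Lambda_k)$ has rank one if $m\in I_k$ and is zero otherwise. Apply Proposition~\ref{prop:blend}.
\end{proof}

A balanced tree has $\lfloor\log_2n\rfloor+1$ levels, which gives the upper bound in Theorem~\ref{thm:hankel}(c).

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Let $E_k$ be the indicator matrix of $\set R_k\times\set C_k$. Assign each covered position to the first element of $T(i,j)$. This defines the blend
\[
\Lambda_k=E_k\circ(\one-E_1)\circ\cdots\circ(\one-E_{k-1}).
\]
We have $\rank\Lambda_k\le2^{k-1}$, and $H_m(\Lambda_k)=0$ for $k>m$. Hence $\rank H_m(M)\le(2^m-1)r$. Summing over $m$ proves the first claim.

For the second claim, we let the order depend on the row. Take $n$ large, $a=\lceil2\log_2n\rceil$ and $b=n-a$. Divide $\set R$ into $2^a$ classes according to membership in $\set R_1,\ldots,\set R_a$. Give each class one of the $b$ cyclic shifts of $(a+1,\ldots,n)$, using each shift at most $\lceil2^a/b\rceil$ times. Assign $(i,j)$ to the first element of $T(i,j)$ in the order consisting of $1,\ldots,a$ followed by the shift of row $i$.

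The ranks of $\Lambda_1,\ldots,\Lambda_a$ sum to less than $2^a$. Within one class, the rows of $(\one-E_1)\circ\cdots\circ(\one-E_a)$ are identical. So if $k$ has position $t$ in the shift of that class, the corresponding rows of $\Lambda_k$ have rank at most $2^{t-1}$. They vanish on $\set R_m\times\set C_m$ if $m$ precedes $k$. Therefore
\[
\sum_k\rank H_m(\Lambda_k)\le2^a+\lceil2^a/b\rceil\sum_{t=1}^b2^t=(1+o(1))\frac{2^{n+1}}{n}.\qedhere
\]
\end{proof}

\section{Lower Bounds for General Families}\label{sec:general}

All our examples start from $n$ low-rank matrices and specify an entry whenever the relevant ones agree.

\begin{construction}[Agreement matrix]\label{con:agree}
Fix a family of blocks and matrices $Q_1,\ldots,Q_n\in\field^{\set U\times\set V}$.
\begin{enumerate}
\item Index the rows of every $A_{ij}$ by $\set U$ and its columns by $\set V$.
\item For covered $(i,j)$, if $Q_k(u,v)$ has the same value for all $k\in T(i,j)$, assign this value to $A_{ij}(u,v)$. Leave all other entries missing.
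\end{enumerate}
\end{construction}

Placing $Q_k$ in every block of $H_k(A)$ shows that $\mr H_k(A)\le\rank Q_k$.

In this section $\set U=\set V=[r]^n$, whose elements we call \emph{words}. Let $Q_k(u,v)$ be $1$ if $u_k=v_k$ and $0$ otherwise. Then $\rank Q_k=r$. Denote the resulting agreement matrix by $A^{(r)}$. The next lemma finds many blends inside any low-rank completion of $A^{(r)}$.

\begin{lemma}[Splitting Lemma]\label{lem:split}
Fix a family of blocks and a constant $C$. Let $r$ be large, and let $M$ be a completion of $A^{(r)}$ with $\rank H_m(M)\le Cr$ for all $m$. There are sets $\set Z_1,\ldots,\set Z_n\subseteq[r]$ of a common size $r-O(r^{2/3})$, and sets of words $\set U_{k,z},\set V_{k,z}$ for $z\in\set Z_k$, such that the block matrices $G^{k,z}$ defined by $G^{k,z}_{ij}=M_{ij}(\set U_{k,z},\set V_{k,z})$ have the following properties.
\begin{enumerate}[label=(\Roman*)]
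\item For every $m$, $\ \rank H_m(M)\ge\sum_k\sum_{z\in\set Z_k}\rank H_m(G^{k,z})$.
\item For all but a fraction $O(r^{-1/3})$ of the words $w\in\prod_k\set Z_k$, there are a blend $\Lambda$ and vectors $\alpha_k,\beta_k$ such that $\Lambda_k(i,j)=\alpha_k^{\top}G^{k,w_k}_{ij}\beta_k$ for all $k$ and all covered $(i,j)$.
\end{enumerate}
The implied constants depend only on the family and on $C$.
\end{lemma}

\begin{proof}
For a word $u$, let $f(u)$ be the concatenation, over all $k$ and all $i\in\set R_k$, of row $(i,u)$ of $H_k(M)$. Define $g(v)$ in the same way from the columns. The vectors $f(u)$ span a space of dimension at most $d=n\max(|\set R|,|\set C|)Cr$, and so do the vectors $g(v)$.

Choose a prime $p$ with $r^{2/3}\le p\le2r^{2/3}$. For large $r$ we have $n\le p\le r/2$. For each $k$ independently, choose uniformly at random a letter $w_k\in[r]$ and disjoint sets $\set X_k,\set Y_k\subseteq[r]\setminus\{w_k\}$ of size $p-1$. Put $\set Z_k=[r]\setminus(\set X_k\cup\set Y_k)$ and, for $z\in\set Z_k$,
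\[
\set U_0=\prod_l\set X_l,\qquad \set U_{k,z}=\{u:u_k=z,\ u_l\in\set X_l\text{ for }l\ne k\}.
\]
Define $\set V_0$ and $\set V_{k,z}$ likewise from the sets $\set Y_l$. Call $w$ \emph{good} if
\begin{equation}\label{eq:good}
f(w)\in\operatorname{span}f\Big(\set U_0\cup\bigcup_k\set U_{k,w_k}\Big)
\quad\text{and}\quad
g(w)\in\operatorname{span}g\Big(\set V_0\cup\bigcup_k\set V_{k,w_k}\Big).
\end{equation}

We claim that each condition fails with probability at most $d/p^2$. For the first, generate $w_k=\phi_k(0)$ and $\set X_k=\phi_k(\mathbb F_p\setminus\{0\})$ from independent uniformly random injections $\phi_k:\mathbb F_p\to[r]$. Consider the relabelled Reed--Solomon code
\[
w^{a,b}=\big(\phi_k(a+bk)\big)_{k\in[n]},\qquad a,b\in\mathbb F_p .
\]
Among the $p^2$ vectors $f(w^{a,b})$, those lying outside the span of the others are linearly independent, so there are at most $d$ of them. Replacing $\phi_k(t)$ by $\phi_k(t+a+bk)$ preserves the distribution. Thus every index $(a,b)$ is exceptional with the same probability, which is at most $d/p^2$. Now $w^{0,0}=w$, while for $(a,b)\ne(0,0)$ the equation $a+bk=0$ has at most one solution $k\in[n]$. Hence all the other codewords lie in $\set U_0\cup\bigcup_k\set U_{k,w_k}$. This proves the claim for $f$, and the same argument applies to $g$.

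Given the sets $\set X_k,\set Y_k$, the word $w$ is uniform on $\prod_k\set Z_k$. We may therefore fix these sets so that all but a fraction $2d/p^2=O(r^{-1/3})$ of such words are good.

Index the sets just defined by $\sigma\in\{0\}\cup\{(k,z):k\in[n],\ z\in\set Z_k\}$. Unless $\sigma=\sigma'\ne0$, a word of $\set U_\sigma$ and a word of $\set V_{\sigma'}$ differ in every coordinate. All the $Q_l$ then vanish, and so
\begin{equation}\label{eq:orth}
M_{ij}(\set U_\sigma,\set V_{\sigma'})=0\quad\text{for covered $(i,j)$, unless }\sigma=\sigma'\ne0.
\end{equation}
Thus $H_m(M)$ contains the direct sum of the matrices $H_m(G^{k,z})$, proving (I).

Let $w$ be good, and let $\alpha_k$ and $\beta_k$ hold the coefficients of $\set U_{k,w_k}$ and $\set V_{k,w_k}$ in \eqref{eq:good}. Since $Q_l(w,w)=1$ for all $l$, expanding row $w$ and column $w$ and using \eqref{eq:orth} gives
\[
1=M_{ij}(w,w)=\sum_k\alpha_k^\top G^{k,w_k}_{ij}\beta_k
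\]
at every covered position. If $k\notin T(i,j)$, the $k$th term is zero, because $Q_l$ vanishes on $\set U_{k,w_k}\times\set V_{k,w_k}$ for $l\ne k$. Extending these terms by zero to the uncovered positions gives the blend in (II).
\end{proof}

We can now prove a more precise form of Theorem~\ref{thm:general}, valid for each family separately.

\begin{theorem}\label{thm:refined}
Fix a field, a family of blocks and real weights $\lambda_1,\ldots,\lambda_n>0$. Let
\[
\mu=\min_{\text{blends }\Lambda}\ \sum_m\lambda_m\sum_k\rank H_m(\Lambda_k).
\]
Every $A$ with $\mr H_k(A)\le r$ for all $k$ has a completion with $\sum_m\lambda_m\rank H_m(M)\le\mu r$. Every completion of $A^{(r)}$ satisfies $\sum_m\lambda_m\rank H_m(M)\ge\mu r-O(r^{2/3})$.
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:blend}. For the second, we may assume that the weighted sum is at most $\mu r$, so Lemma~\ref{lem:split} applies. For a word $w$ as in (II), $H_m(\Lambda_k)$ is obtained from $H_m(G^{k,w_k})$ by left and right multiplication. Hence
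\[
\sum_m\lambda_m\sum_k\rank H_m(G^{k,w_k})\ge\mu .
\]
Averaging over $w\in\prod_k\set Z_k$ and using (I), we obtain
\[
\sum_m\lambda_m\rank H_m(M)\ge\big(r-O(r^{2/3})\big)\big(1-O(r^{-1/3})\big)\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $\set R=\set C$ consist of the nonempty subsets of $[n]$, and let $\set R_k=\set C_k=\{S:k\in S\}$. For any blend, the $(S,S')$ entry of $\sum_k\Lambda_k$ is the indicator of $S\cap S'\ne\emptyset$, which equals
\[
\sum_{\emptyset\ne P\subseteq S\cap S'}(-1)^{|P|+1}.
\]
Thus $\sum_k\Lambda_k=Z\Delta Z^\top$, where $Z$ is the unitriangular inclusion matrix and $\Delta$ is diagonal with entries $\pm1$. It follows that $\sum_k\rank\Lambda_k\ge2^n-1$ over every field.

We have $\rank H_m(\Lambda_m)=\rank\Lambda_m$. Also $\sum_{k\ne m}H_m(\Lambda_k)=\one-H_m(\Lambda_m)$ has rank at least $\rank\Lambda_m-1$. Therefore
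\[
\sum_m\sum_k\rank H_m(\Lambda_k)\ge\sum_m(2\rank\Lambda_m-1)\ge2^{n+1}-n-2.
\]
Apply Theorem~\ref{thm:refined} with all weights equal to one.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hankel}(c)]
Let $M$ be a completion of $A^{(r)}$ for the Hankel family, with $n$ fixed and $r\to\infty$. We may assume that all its Hankel ranks are at most $nr$. Fix $j\le i$. Every word $w$ as in (II) has some $k\in[j,i]$ with $G^{k,w_k}_{ij}\ne0$. So if $\epsilon_k$ is the fraction of $z\in\set Z_k$ with $G^{k,z}_{ij}=0$, then $\prod_{k\in[j,i]}\epsilon_k=O(r^{-1/3})$. Choose as the root of $[j,i]$ an index $k\in[j,i]$ with $\epsilon_k=O(r^{-1/(3n)})$.

These choices define a binary search tree. If $m\in I_k$, then $H_m(G^{k,z})\ne0$ for $(1-o(1))r$ letters $z$. Some $m$ lies in at least $\lfloor\log_2n\rfloor+1$ of the intervals $I_k$. For this $m$, (I) gives $\rank H_m(M)\ge(\lfloor\log_2n\rfloor+1-o(1))r$.
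\end{proof}

\section{Exact Solution for Hankel Blocks}\label{sec:exact}

The Splitting Lemma discards some letters and so gives nothing for small ranks. To prove Theorem~\ref{thm:hankel}(b), we replace the identity matrices by pairings of points with hyperplanes. We use three known results. The first is Woerdeman's inequality \cite{W87}, also the starting point of \cite{EGC}:
\begin{equation}\label{eq:woerdeman}
\rank H\ge\rank H(\set I,:)+\rank H(:,\set J)-\rank H(\set I,\set J).
\end{equation}
The other two can be found in \cite{GRS}. In both, the number of colors is fixed in advance.
\begin{itemize}
\item \emph{Ramsey's theorem.} Given $h$ and $t$, if $N$ is large, then every coloring of the subsets of $[N]$ of size at most $t$ admits an $h$-element set within which the color of such a subset depends only on its size.
\item \emph{Gallai's theorem, for cubes.} Given $t$, if $L$ is large, then every coloring of $[L]^t$ has a monochromatic subset $e+\{0,\delta\}^t$ with $\delta\ge1$.
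\end{itemize}

Put $D=r_1+\cdots+r_n$. The integers $N$ and $L\ge2$ below depend only on $r_1,\ldots,r_n$ and are fixed in the proof of Lemma~\ref{lem:hom}.

\begin{construction}[Extremal triangular array]\label{con:exact}
Choose distinct $\theta_1,\ldots,\theta_N\in\field$ and a nonzero $\gamma\in\field$ of multiplicative order at least $L$, possibly infinite. This is possible in every infinite or sufficiently large field.
\begin{enumerate}
\item A \emph{frame} is a matrix $x\in\{\gamma,\ldots,\gamma^L\}^{n\times N}$. It defines the points
\[
p_l(x,b)=x_{lb}\,(1,\theta_b,\ldots,\theta_b^{r_l-1})\in\field^{r_l},\qquad l\in[n],\ b\in[N].
\]
\item A \emph{row label} is a tuple $a\in[N]^n$. Put $u(x,a)=(p_l(x,a_l))_{l\in[n]}$.
\item A \emph{column label} is a tuple $B$ of sets $B_l\subseteq[N]$ with $|B_l|=r_l$. Put $v(x,B)=(v_l)_{l\in[n]}$, where $v_l$ is the unique solution of the Vandermonde system $p_l(x,b)\cdot v_l=1$, $b\in B_l$.
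\item Let $\set U$ and $\set V$ be the sets of all $u(x,a)$ and all $v(x,B)$. Let $A$ be the agreement matrix, for the Hankel family, of the matrices $Q_k(u,v)=u_k\cdot v_k$.
\end{enumerate}
\end{construction}

The vectors $u_k$ span $\field^{r_k}$. So do the vectors $v_k$, which for fixed $B$ form an invertible linear image of $\{\gamma^{-1},\ldots,\gamma^{-L}\}^{r_k}$. Hence $\rank Q_k=r_k$. Since $A_{kk}=Q_k$ is fully specified, $\mr H_k(A)=r_k$.

Call $a$ and $B$ \emph{incident at $l$} if $a_l\in B_l$. By construction,
\begin{equation}\label{eq:incident}
A_{ij}(u(x,a),v(x,B))=1\quad\text{if $a$ and $B$ are incident at every }l\in[j,i].
\end{equation}
The \emph{type} of $(a,B)$ at $l$ records whether they are incident at $l$ and how many elements of $B_l$ are less than $a_l$.

Let $M$ be any completion of $A$. In each class of proportional elements of $\set U$, choose a representative $u$, and replace every row $(i,cu)$ by $c$ times row $(i,u)$. This preserves the specified entries and increases no Hankel rank. We may therefore assume that
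\begin{equation}\label{eq:scale}
M_{ij}(cu,v)=c\,M_{ij}(u,v)\qquad\text{whenever }u,cu\in\set U.
\end{equation}
Put $F_{ij}=M_{ij}-\one$. We first pass to a part of the array on which $F$ behaves uniformly.

\begin{lemma}\label{lem:hom}
There are a frame $x$, a scalar $s\ne1$ and sets $\set N_1,\ldots,\set N_n\subseteq[N]$ of size $6D+1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every matrix $y$ obtained by multiplying some entries of $x$ by $s$ is a frame. Whether $F_{ij}(u(y,a),v(y,B))$ vanishes does not depend on the choice of such a $y$. Neither does the collection of sets of labels $a$ for which the rows $F_{ij}(u(y,a),:)$ are linearly dependent.
\item For labels with $a_l\in\set N_l$ and $B_l\subseteq\set N_l$ for all $l$, whether $F_{ij}(u(x,a),v(x,B))$ vanishes depends only on $i$, $j$ and the $n$ types of $(a,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
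Given a frame $x$, color each $Y\subseteq[N]$ of size at most $D+n$ as follows. List all $(i,j,a,B)$ such that the labels use only elements of $Y$ and $F_{ij}(u(x,a),v(x,B))=0$. Then rename the elements of $Y$ as $1,\ldots,|Y|$ in increasing order. The number of possible lists is bounded in terms of $r_1,\ldots,r_n$. Fix $N$ so that Ramsey's theorem gives a homogeneous set of size $n(6D+1)$, and divide that set into consecutive parts $\set N_1<\cdots<\set N_n$ of equal size. Two pairs of labels as in (ii) with the same types correspond under an increasing bijection of the sets of elements they use. So for every frame there are sets satisfying (ii).

Next color each frame by all the data in (i). The number of colors is bounded in terms of $N$ and $r_1,\ldots,r_n$. Fix $L$ so that Gallai's theorem applies to the exponent arrays in $[L]^{nN}$. A monochromatic cube $e+\{0,\delta\}^{nN}$ gives (i), with $x_{lb}=\gamma^{e_{lb}}$ and $s=\gamma^\delta$. Here $s\ne1$ because $1\le\delta<L$. Take the sets $\set N_l$ belonging to this $x$.
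\end{proof}

From now on, labels are drawn from the sets $\set N_l$, and the elements of each $\set N_l$ are renamed $-3D,\ldots,3D$ in increasing order. We abbreviate $F_{ij}(u(x,a),v(x,B))$ to $F_{ij}(a,B)$, and refer to rows and columns of $M$ as $(i,a)$ and $(j,B)$.

A set $P\subseteq[j,i]$ \emph{controls} $[j,i]$ if $F_{ij}(a,B)=0$ whenever $a$ and $B$ are incident at every $l\in P$. By \eqref{eq:incident}, the whole interval controls itself. Enlarging $P$ preserves control.

\begin{lemma}\label{lem:control}
If $\rank M_{ij}<D$ and $j\le k<i$, then $[j,k]$ and $[k+1,i]$ do not both control $[j,i]$.
\end{lemma}

\begin{proof}
Suppose that they do. Let $a(c,d)$ be the row label equal to $c$ in coordinates $l\le k$ and to $d$ in coordinates $l>k$. Arrange the rows $F_{ij}(u(x,a(c,d)),:)$ in a square grid of side $6D+1$. Since $\rank F_{ij}\le D$, each horizontal or vertical line has at most $D$ members outside the span of its other members. As $6D+1>2D$, we can choose $a=a(c,d)$ whose row lies both in the span of the rows labelled $a(c,d')$, $d'\ne d$, and in the span of those labelled $a(c',d)$, $c'\ne c$. The same is then true in every frame of Lemma~\ref{lem:hom}(i).

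Obtain $y$ from $x$ by multiplying the entries $(l,a_l)$ with $l>k$ by $s$. Obtain $z$ from $x$ by multiplying all the entries $(l,a_l)$ by $s$. Choose $B$ incident with $a$ in every coordinate, and put $v=v(y,B)$.

For $d'\ne d$ we have $u(x,a(c,d'))=u(y,a(c,d'))$, and this label is incident with $B$ on $[j,k]$. By control and Lemma~\ref{lem:hom}(i), the corresponding row of $F_{ij}$ vanishes at $v$. Taking linear combinations gives $F_{ij}(u(x,a),v)=0$.

For $c'\ne c$ we have $u(z,a(c',d))=u(y,a(c',d))$, and this label is incident with $B$ on $[k+1,i]$. In the same way, $F_{ij}(u(z,a),v)=0$.

Thus $M_{ij}(u(x,a),v)=M_{ij}(u(z,a),v)=1$. But $u(z,a)=s\,u(x,a)$ and $s\ne1$, contradicting \eqref{eq:scale}.
\end{proof}

The next observation will turn one nonzero entry of $F_{ij}$ into a nonsingular triangular submatrix.

\begin{lemma}\label{lem:ladder}
Let $y_0<\cdots<y_r$ be integers, let $0\le e\le r$, and put
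\[
(b_0,\ldots,b_r)=(y_0,\ldots,y_{e-1},y_r,y_{r-1},\ldots,y_e).
\]
For each $c\in[0,r]$ there is an $r$-element set $S_c\subseteq[y_0-r,y_r+r]$ that contains $b_0,\ldots,b_{c-1}$, omits $b_c$, and has exactly $e$ elements less than $b_c$.
\end{lemma}

\begin{proof}
At most $e$ of $b_0,\ldots,b_{c-1}$ lie below $b_c$, and at most $r-e$ lie above it. Add integers below $y_0$ and above $y_r$ to reach these two counts.
\end{proof}

Now fix $m$, and put $Z_l=\{0,2,\ldots,2r_l-2\}$. Row and column labels are called \emph{tame at $l$} under the following conditions:
\[
\begin{array}{c|cc}
&\text{row label }a&\text{column label }B\\\hline
l<m&a_l=0&0\in B_l\\
l\ge m&a_l\in Z_l&B_l=Z_l
\end{array}
\]
A label is \emph{tame} if it is tame at every $l$. In particular, $0=(0,\ldots,0)$ and $Z=(Z_1,\ldots,Z_n)$ are tame. A row label and a column label that are both tame at $l$ are incident at $l$. Note also that every type at $l$ is realized by a pair $(0,B_l)$, and also by a pair $(a_l,Z_l)$.

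For $i\ge m$, let $W_i$ be the span of the rows $(i',a)$ of $H_m(M)$ with $a$ tame and $m\le i'\le i$. For $j\le m$, let $W'_j$ be the span of its columns $(j',B)$ with $B$ tame and $j\le j'\le m$.

\begin{lemma}\label{lem:growth}
Let $j\le m\le i$.
\begin{enumerate}[label=(\alph*)]
\item If $m<k\le i$, and $[j,k]$ controls $[j,i]$ but $[j,k-1]$ does not, then $\dim W_i\ge\dim W_{k-1}+r_k$.
\item If $j\le k<m$, and $[k,i]$ controls $[j,i]$ but $[k+1,i]$ does not, then $\dim W'_j\ge\dim W'_{k+1}+r_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r_k$.

(a) Choose $a,B$ incident on $[j,k-1]$ with $F_{ij}(a,B)\ne0$. They are not incident at $k$. Let $e$ be the number of elements of $B_k$ below $a_k$. By Lemma~\ref{lem:hom}(ii), we may replace the labels by any others with the same types. Arrange that $B_l=Z_l$ for $l\in[m,k-1]$ and $a_l=0$ for all other $l\ne k$. Then $a$ is tame at every $l\ne k$, and $B$ is tame on $[j,k-1]$.

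Apply Lemma~\ref{lem:ladder} to $Z_k\cup\{2e-1\}$. Here $b_r=2e-1$, so $b_0,\ldots,b_{r-1}\in Z_k$. For $c\in[0,r-1]$, obtain $a^c,B^c$ from $a,B$ by placing $b_c,S_c$ in coordinate $k$. All these integers lie in $[-3D,3D]$, and each $a^c$ is tame. We have
\begin{equation}\label{eq:triangle}
F_{ij}(a^c,B^c)\ne0,\qquad F_{ij}(a^{c'},B^c)=0\quad\text{for }c'<c.
\end{equation}
The first relation holds because the types are unchanged, and the second because $[j,k]$ controls $[j,i]$.

Let $\psi_c$ be the functional on rows of $H_m(M)$ that subtracts the entry in column $(j,Z)$ from the entry in column $(j,B^c)$. On each row generating $W_{k-1}$, both entries equal one by \eqref{eq:incident}. So $\psi_c$ vanishes on $W_{k-1}$. Its value on row $(i,a^{c'})$ is $F_{ij}(a^{c'},B^c)$. By \eqref{eq:triangle}, these $r$ rows of $W_i$ are independent modulo $W_{k-1}$.

(b) Choose $a,B$ incident on $[k+1,i]$ with $F_{ij}(a,B)\ne0$. Again they are not incident at $k$, and we define $e$ as before. Preserving types, arrange that $a_l=0$ for $l\in[k+1,m-1]$ and $B_l=Z_l$ for all other $l\ne k$. Then $B$ is tame at every $l\ne k$, and $a$ is tame on $[k+1,i]$.

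Apply Lemma~\ref{lem:ladder} to $[0,r]$ if $e\ge1$, and to $[-r,0]$ if $e=0$. In both cases $b_0=0$. Define $a^c,B^c$ as before, now for $c\in[1,r]$. Each $B^c$ is tame, and \eqref{eq:triangle} holds, this time because $[k,i]$ controls $[j,i]$.

Consider the functional on columns that subtracts the entry in row $(i,0)$ from the entry in row $(i,a^{c'})$. It vanishes on $W'_{k+1}$ by \eqref{eq:incident}, and its value on column $(j,B^c)$ is $F_{ij}(a^{c'},B^c)$. So these $r$ columns of $W'_j$ are independent modulo $W'_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hankel}(b)]
We first choose a root for each interval $[j,i]$, without reference to $m$. If $\rank M_{ij}\ge D$, call the interval \emph{heavy} and choose any root. Otherwise, let $k^+$ be the least $k\in[j,i]$ such that $[j,k]$ controls $[j,i]$, and let $k^-$ be the greatest $k\in[j,i]$ such that $[k,i]$ does. If $k^+<k^-$, then $[j,k^+]$ and $[k^++1,i]$ would both control $[j,i]$, contrary to Lemma~\ref{lem:control}. Hence $k^-\le k^+$. Choose as root whichever of the two has the smaller value of $r_k$. The root $k$ then satisfies
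\begin{equation}\label{eq:root}
k^-\le k\le k^+,\qquad r_k\le\min(r_{k^-},r_{k^+}).
\end{equation}
Starting from $[1,n]$, these choices define a binary search tree $\tau$.

Fix $m$. If some $I_k$ containing $m$ is heavy, then $\rank H_m(M)\ge D\ge\cost_\tau(m)$. Suppose that none is. Let $k\ne m$ be a node with $m\in I_k=[j,i]$. Apply Lemma~\ref{lem:growth}(a) at $k^+$ if $k>m$, and Lemma~\ref{lem:growth}(b) at $k^-$ if $k<m$. Together with \eqref{eq:root}, this gives
\begin{align*}
\dim W_i&\ge\dim W_{k^+-1}+r_{k^+}\ge\dim W_{k-1}+r_k&&\text{if }k>m,\\
\dim W'_j&\ge\dim W'_{k^-+1}+r_{k^-}\ge\dim W'_{k+1}+r_k&&\text{if }k<m.
\end{align*}
Along the path to $m$, a node $k>m$ changes the current interval from $[j,i]$ to $[j,k-1]$, and a node $k<m$ changes it to $[k+1,i]$. The inequalities therefore telescope.

The tame rows of $A_{mm}=Q_m$ have rank $r_m$, since the points indexed by $Z_m$ form a basis. Hence $\dim W_m\ge r_m$. Also $\dim W'_m\ge1$ by \eqref{eq:incident}. We conclude that
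\[
\dim W_n\ge r_m+\sum_{k>m\,:\,m\in I_k}r_k,\qquad
\dim W'_1\ge1+\sum_{k<m\,:\,m\in I_k}r_k.
\]
By \eqref{eq:incident}, the tame rows and tame columns of $H_m(M)$ meet in an all-ones matrix. Inequality \eqref{eq:woerdeman} now yields
\[
\rank H_m(M)\ge\dim W_n+\dim W'_1-1\ge\cost_\tau(m).\qedhere
\]
\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

When only the corner block is missing, the theorem of \cite{EGC} says that the attainable vectors of Hankel ranks have a single minimal element in the coordinatewise order. Our example has exponentially many, and we can list them all.

\begin{corollary}
The minimal vectors of Hankel ranks among completions of the array in Construction~\ref{con:exact} are exactly the vectors $\cost_\tau$. There are $\frac1{n+1}\binom{2n}{n}$ of them.
\end{corollary}

\begin{proof}
Suppose that $\cost_\tau\le\cost_\sigma$ coordinatewise, and let $k$ be the root of $\sigma$. Then $\cost_\tau(k)\le r_k$, so $k$ is also the root of $\tau$. Subtracting $r_k$ and repeating on both subtrees gives $\tau=\sigma$. The cost vectors are thus distinct and incomparable. The first claim now follows from Theorem~\ref{thm:hankel}(a) and (b), and the second is the usual count of binary search trees.
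\end{proof}

Our lower bounds concern the number of blocks and place no restriction on their size. The matrices $A^{(r)}$ have $r^n$ rows in each block row, and Construction~\ref{con:exact} is far larger because it relies on the theorems of Ramsey and Gallai. We do not know the smallest sizes at which the sharp constants appear.

Two further questions remain open. Over a fixed small field such as $\mathbb F_2$, we have found the optimal factor in Theorem~\ref{thm:hankel}(c) but have not proved the exact statement (b). For general families, Theorem~\ref{thm:refined} shows that blends are asymptotically optimal for every positively weighted sum of ranks. It does not show that a single blend matches a given completion in all blocks at once. We do not know for which families beyond the Hankel blocks there is an example with that stronger property.

\begin{thebibliography}{99}

\bibitem{BBS} D.~I. Bernstein, G.~Blekherman, and R.~Sinn. Typical and generic ranks in matrix completion. arXiv:1802.09513, 2018.

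\bibitem{SSS} S.~Chandrasekaran, P.~Dewilde, M.~Gu, T.~Pals, X.~Sun, A.-J. van der Veen, and D.~White. Some fast algorithms for sequentially semiseparable representations. \emph{SIAM J. Matrix Anal. Appl.}, 27, 2005.

\bibitem{CEG} S.~Chandrasekaran, E.~N. Epperly, and N.~Govindarajan. Graph-induced rank structures and their representations. arXiv:1911.05858, 2019.

\bibitem{CFGKRS} M.~Charikar, R.~Fagin, V.~Guruswami, J.~Kleinberg, P.~Raghavan, and A.~Sahai. Query strategies for priced information. \emph{J. Comput. System Sci.}, 64:785--819, 2002.

\bibitem{CJRW} N.~Cohen, C.~R. Johnson, L.~Rodman, and H.~J. Woerdeman. Ranks of completions of partial matrices. \emph{Oper. Theory Adv. Appl.}, 40:165--185, 1989.

\bibitem{EGC} E.~N. Epperly, N.~Govindarajan, and S.~Chandrasekaran. Minimal rank completions for overlapping blocks. arXiv:2106.11267, 2021.

\bibitem{Gal} A.~G\'al. A characterization of span program size and improved lower bounds for monotone span programs. \emph{Comput. Complexity}, 10, 2001.

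\bibitem{GCD} N.~Govindarajan, S.~Chandrasekaran, and P.~Dewilde. Tree quasi-separable matrices: a simultaneous generalization of sequentially and hierarchically semi-separable representations. arXiv:2402.13381, 2024.

\bibitem{GRS} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer. \emph{Ramsey Theory}. Wiley, second edition, 1990.

\bibitem{KW} M.~A. Kaashoek and H.~J. Woerdeman. Unique minimal rank extensions of triangular operators. \emph{J. Math. Anal. Appl.}, 131, 1988.

\bibitem{PS} C.~Pernet and A.~Storjohann. Time and space efficient generators for quasiseparable matrices. arXiv:1701.00396, 2017.

\bibitem{Raz} A.~A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. \emph{Combinatorica}, 10, 1990.

\bibitem{W87} H.~J. Woerdeman. The lower order of lower triangular operators and minimal rank extensions. \emph{Integral Equations Operator Theory}, 10, 1987.

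\bibitem{W89} H.~J. Woerdeman. Minimal rank completions for block matrices. \emph{Linear Algebra Appl.}, 121, 1989.

\bibitem{W93} H.~J. Woerdeman. Minimal rank completions of partial banded matrices. \emph{Linear Multilinear Algebra}, 36, 1993.

\end{thebibliography}

\end{document}
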